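# Is the Neural Network Two-Sample Statistic a Distance? Sharp Triangle Inequalities by Kernel Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khurana, Cheng and Cloninger study the two-sample statistic $\overline T_t(p,q)$ produced by training a classifier for time $t$ under neural tangent kernel (NTK) dynamics. For a universal kernel, its square root is a metric at both ends of training: a rescaled maximum mean discrepancy as $t\to0$, and Le Cam's distance as $t\to\infty$. We determine what happens in between. For Markovian kernels, averaging the statistic over an exponential stopping time gives exactly the square of a metric, and $\overline T_t^{1/2}$ stays within a factor $1.14$ of that metric. For Sobolev kernels of every order, we find the optimal factor up to constants. For ReLU networks on the sphere $S^d$, it is bounded if $d=1$, has order $\sqrt{\log t/\log\log t}$ if $d=2$, and has order $t^{(d-2)/(4d-4)}$ if $d\ge3$. When $d\geq 3$, two distributions can be almost perfectly separated at time $t$ while a third remains indistinguishable from both until time of order $t^{d/2}$. This delay is the largest possible.

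## 1 Introduction

A two-sample test decides whether two datasets share a distribution. One way to build such a test is to train a classifier on the two datasets and compare its average outputs. The resulting number is also used to measure how far apart the datasets are, for instance when evaluating generative models [18].

Khurana, Cheng and Cloninger [15] analyze this number as a function of training time. Their central object is the population statistic $\overline T_t(p,q)$ of the square-loss dynamics with the kernel frozen at initialization. As $t\to0$, the ratio $\overline T_t/t$ tends to the squared maximum mean discrepancy (MMD). For a universal kernel, $\overline T_t$ tends to $\int(p-q)^2/(p+q)$ as $t\to\infty$. Both limits are squares of metrics.

We ask whether the triangle inequality also holds during training. Suppose that by time $t$ a network can distinguish neither $p$ from $r$ nor $r$ from $q$. Can it nevertheless distinguish $p$ from $q$? If so, how much longer must it train to detect one of the first two differences?

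### 1.1 Main Contributions

1. We prove an exact triangle inequality for Markovian kernels at exponential stopping times. This gives a family of metrics joining the MMD to Le Cam's distance. At a deterministic time, the exact inequality can fail.
2. For Sobolev kernels, we find the order of the smallest factor by which $\overline T_t^{1/2}$ differs from a metric. We also find the full trade-off between this factor and additional training time.
3. We derive consequences for detection times, for contamination shared by the two distributions, and for approximating the sample statistic by the population statistic.

**Theorem 1.1 (Informal Metric Analysis).** *If $1$-Lipschitz maps fixing zero never increase the kernel norm, then $\overline T_t^{1/2}$ is within a factor $1.14$ of a pseudometric at every time. For a Sobolev kernel of order $s$, some time-independent factor suffices if and only if $s<3/2$.*

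**Theorem 1.2 (Informal Time Analysis).** *Consider the ReLU NTK on $S^d$. If $p$ and $q$ are distinguished by time $t$, then every $r$ is distinguished from one of them, at a comparable level, by time $\Phi(t)$. The following orders are sharp.*

| | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| Factor between $\overline T_t^{1/2}$ and the nearest metric | $1$ | $\sqrt{\log t/\log\log t}$ | $t^{(d-2)/(4d-4)}$ |
| $\Phi(t)$ | $t$ | $t\log t$ | $t^{d/2}$ |

The obstruction is overshoot. A smooth classifier that separates two nearby sets most cheaply keeps growing beyond the labels $\pm1$. A small amount of mass placed where it is large makes that classifier expensive under the square loss. The size of the effect is governed by the cost of truncating the classifier.

### 1.2 Structure of the paper

Section 2 discusses earlier work, and Section 3 gives notation and an example. Section 4 states the main results. Section 5 contains the estimates behind the sharp rates, and Section 6 applies them to detection times and sampling. Proofs are in the appendices.

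## 2 Previous Works and Our Work

### 2.1 Previous Works

**Classification and two-sample testing.** The MMD test is developed in [11], its NTK version in [9], and classifier tests in [18]. Regularizing the mean difference by a covariance operator goes back to Harchaoui, Bach and Moulines [14]. Related ratios appear in Fisher GAN [19] and in witness tests [16]. The statistic $\overline T_t$ belongs to the family of spectrally regularized discrepancies of Hagrass, Sriperumbudur and Li [13], whose power is studied further in [12]. Other interpolations between the MMD and $f$-divergences appear in [8, 21]. For the metric at $t=\infty$, see [17, 22].

**Neural tangent kernels and function spaces.** The identification of ReLU tangent kernels with Sobolev-type kernels is due to [4, 7, 10]. The structure of forms that decrease under contractions is due to Beurling and Deny [3]. The threshold $3/2$ for truncation in Sobolev spaces appears in Bourdaud and Meyer [5]. Composition estimates above that threshold are developed by Bourdaud, Moussai and Sickel [6]. Our Lemma D.2 is an estimate of their type. We prove it because we need its dependence on the amplitude and on the truncation, including at the threshold.

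### 2.2 Difference of Our Work from Previous Literature

The testing results above compare one pair of distributions at a time. The triangle inequality compares three pairs, and each pair has its own spectral decomposition because the kernel operator depends on the pooled distribution. We know of no earlier exact triangle inequality for this interpolation over Markovian kernels, and no earlier determination of its rate of failure.

All our results concern a frozen kernel. They apply to empirical measures as well as populations. We make no claim about a kernel that changes substantially during training.

## 3 Notation and Background

Let $X$ be a compact metric space and $K_0$ a continuous positive semidefinite kernel on $X$. Its reproducing kernel Hilbert space is $(\mathcal H,\|\cdot\|)$. For a network $f(x,\theta)$, the relevant kernel is $K_0(x,x')=\langle\nabla_\theta f(x,\theta_0),\nabla_\theta f(x',\theta_0)\rangle$ or its infinite-width limit. Constants in $\lesssim$ and $\asymp$ depend only on $X$ and $K_0$ unless stated otherwise.

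For a finite signed measure $\nu$, define $m_\nu\in\mathcal H$ and the operator $\Sigma_\nu$ by
$$\langle m_\nu,u\rangle=\int u\,d\nu,\qquad \langle u,\Sigma_\nu v\rangle=\int uv\,d\nu .$$
For probability measures $p,q$, put $f^*=d(p-q)/d(p+q)$, and let $L$ be the integral operator of $K_0$ on $L^2(p+q)$. The statistic of [15, Lemma 4.4] is
$$\overline T_t(p,q)=\langle f^*,(I-e^{-tL})f^*\rangle_{L^2(p+q)}=\int_0^t\langle m_{p-q},e^{-\tau\Sigma_{p+q}}m_{p-q}\rangle\,d\tau. \tag{1}$$
To see the second equality, let $\iota:\mathcal H\to L^2(p+q)$ be the inclusion. Then $L=\iota\iota^*$, $\Sigma_{p+q}=\iota^*\iota$ and $m_{p-q}=\iota^*f^*$.

The statistic is symmetric in $p,q$, nondecreasing in $t$, and at most $2$. By (1), it is weakly continuous in $(p,q)$. On a manifold, our counterexamples can therefore be given smooth positive densities.

### 3.1 Relating Fixed and Random Training Times

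Let $D_t(p,q)=\mathbb E\,\overline T_\tau(p,q)$, where $\tau$ is exponential with mean $t$. Such averaging turns gradient flow into ridge regression (compare [20]). Indeed, (1) gives
$$D_t(p,q)=\langle m_{p-q},(\Sigma_{p+q}+t^{-1})^{-1}m_{p-q}\rangle=\max_{u\in\mathcal H}J_{p,q}(u), \tag{2}$$
where
$$J_{p,q}(u)=\int(2u-u^2)\,dp-\int(2u+u^2)\,dq-\frac{\|u\|^2}{t}.$$
Equivalently, $D_t(p,q)$ is the least constant for which every $u\in\mathcal H$ satisfies
$$\Big(\int u\,d(p-q)\Big)^2\le D_t(p,q)\Big(\int u^2\,d(p+q)+\frac{\|u\|^2}t\Big). \tag{3}$$
The maximizer in (2) satisfies
$$D_t(p,q)=\int u\,d(p-q)=\int u^2\,d(p+q)+\|u\|^2/t. \tag{4}$$
Any $u\in\mathcal H$ that equals $1$ on the support of $p$ and $-1$ on the support of $q$ gives
$$D_t(p,q)\ge2-\|u\|^2/t. \tag{5}$$
Finally, $\frac{x}{1+x}\le1-e^{-x}\le1.2985\,\frac x{1+x}$ for $x\ge0$ [1, Lemma 7]. Applying this to $tL$ yields
$$D_t\le\overline T_t\le1.2985\,D_t. \tag{6}$$

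### 3.2 Motivating Example

Take the linear network $f(x,\theta)=\theta_1x+\theta_2$ on $[-1,1]$. For $t\ge1$, put $a=t^{-1/2}$ and
$$p=\delta_a,\qquad q=\delta_{-a},\qquad r=\tfrac12(\delta_{-1}+\delta_1).$$
Using $u=x/a$ in (5) gives $\overline T_t(p,q)\ge1$. On the other hand, every $u=\theta_1x+\theta_2$ has $|\int u\,d(p-r)|=a|\theta_1|$ and $\int u^2dr\ge\theta_1^2$. By (3), $D_{t'}(p,r)\le1/t$ for all $t'$, and the same holds for $(r,q)$. The triangle inequality thus fails by a factor of order $\sqrt t$.

### 3.3 Distortion

**Definition 3.1.** Let $\Delta(t,t')$ be the least constant such that
$$\overline T_t(p_0,p_k)^{1/2}\le\Delta(t,t')\sum_{i=1}^k\overline T_{t'}(p_{i-1},p_i)^{1/2}$$
for every $k$ and all probability measures $p_0,\dots,p_k$. Let $\Delta_2(t,t')$ be the least such constant for $k=2$.

Taking the infimum over chains shows that $\Delta(t,t)$ is the least $C$ for which some pseudometric $\varrho$ satisfies $\varrho\le\overline T_t^{1/2}\le C\varrho$.

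## 4 The Three Kernel Classes

### 4.1 Markovian Kernels

**Definition 4.1.** The kernel $K_0$ is *Markovian* if $\psi\circ u\in\mathcal H$ and $\|\psi\circ u\|\le\|u\|$ whenever $u\in\mathcal H$ and $\psi:\mathbb R\to\mathbb R$ is $1$-Lipschitz with $\psi(0)=0$.

Examples include the Laplace kernel on an interval and the resolvent $(\mathcal L+cI)^{-1}$ of any weighted graph Laplacian, with $c>0$. Another is the Brownian kernel $\min(x,x')$ on $[0,1]$, for which $u(0)=0$ and $\|u\|^2=\int(u')^2$. It is the infinite-width NTK of $n^{-1/2}\sum_{j\le n}\pm(x-b_j)_+$ when the uniformly initialized knots $b_j$ are trained.

**Theorem 4.2 (Exact Triangle Inequality – Markovian).** *If $K_0$ is Markovian, then for all $t>0$ and all probability measures $p,q,r$,*
$$D_t(p,q)^{1/2}\le D_t(p,r)^{1/2}+D_t(r,q)^{1/2}.$$
*Thus $D_t^{1/2}$ is a pseudometric, and it is a metric if $K_0$ is characteristic. Moreover, $\Delta(t,t)<1.14$ for all $t$.*

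The exact inequality needs the averaging over time.

**Proposition 4.3 (Failure at Deterministic Times).** *For the Brownian kernel, $\Delta_2(t,t)>1$ for every $t>0$.*

Both proofs are in Appendix A.

### 4.2 Sobolev Kernels

**Assumption 4.4 (Sobolev Condition).** $X$ is a compact smooth manifold of dimension $d\ge1$ without boundary, and $\mathcal H=H^s(X)$ with an equivalent norm for some $s>d/2$.

Under this assumption, define
$$\Phi(t)=\begin{cases}t,&s<3/2,\\ t\log t,&s=3/2,\\ t^{s-1/2},&s>3/2.\end{cases}$$

**Theorem 4.5 (Sharp Distortion – Sobolev).** *Under Assumption 4.4, let $3\le t\le t'$ and $Y=\Phi(t)/t'$. Then*
$$\Delta_2(t,t')^2\asymp\Delta(t,t')^2\asymp\begin{cases}1,&s<3/2,\\ 1+Y/\log(e+Y),&s=3/2,\\ 1+Y^{1/(2s-2)},&s>3/2.\end{cases}$$

The proof is in Appendix B. In particular, chains of arbitrary length lose only a constant factor more than triangles.

The infinite-width NTK of a fully connected ReLU network with trainable, zero-initialized biases has the same Hilbert space on $S^d$ as the Laplace kernel, namely $H^{(d+1)/2}(S^d)$ [7, 10]. Taking $s=(d+1)/2$ and $t'=t$ gives the first row of the table in Theorem 1.2.

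### 4.3 Finite-Width Kernels

**Proposition 4.6 (Distortion – Finite Width).** *Let $X$ be a compact smooth manifold without boundary, and let $\mathcal H\subset C^1(X)$ be finite-dimensional. Suppose some $u_0\in\mathcal H$ has a zero at which its gradient is nonzero. Then for all $3\le t\le t'$,*
$$t^{1/4}\lesssim\Delta_2(t,t')\le\Delta(t,t')\lesssim t^{1/2}.$$

The proof is in Appendix B. On a connected manifold, the hypothesis holds for every finite smooth network with a trainable output bias and a nonconstant tangent feature. For these kernels, no amount of additional training restores the triangle inequality.

## 5 Witness Truncation and Masking

The four lemmas of this section are proved in Appendix B. The first bounds how much the mean of a function can change along a chain. Its proof uses the square of the function as a second witness, which detects growth of the second moment.

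**Lemma 5.1 (Chain Bound).** *Suppose $v,v^2\in\mathcal H$, $\|v\|_\infty\le B$ and $\|v^2\|\le B\|v\|$. Put $\ell=\sum_{i=1}^kD_{t'}(p_{i-1},p_i)^{1/2}$. Then*
$$\Big|\int v\,d(p_0-p_k)\Big|\le2\ell\Big(\int v^2dp_0+\frac{\|v\|^2}{t'}\Big)^{1/2}+2B\ell^2 .$$

To apply it, we need a witness with small supremum norm.

**Lemma 5.2 (Truncation Cost).** *Under Assumption 4.4, let $t\ge3$, $M\ge e$ and $\|u\|^2\le2t$. There is a smooth $\psi$ with $\psi(y)=y$ on $[-2,2]$, $0\le\psi'\le1$ and $\|\psi\|_\infty\lesssim M$ such that $\|\psi\circ u\|^2\lesssim\Lambda\|u\|^2$, where*
$$\Lambda=\begin{cases}1,&s<3/2,\\1+\log t/\log M,&s=3/2,\\1+(\sqrt t/M)^{2s-3},&s>3/2.\end{cases}$$

The lower bounds use shared contamination. For probability measures $p,q,\rho$ and $0<\gamma<1$, write
$$p_\gamma=(1-\gamma)p+\gamma\rho,\qquad q_\gamma=(1-\gamma)q+\gamma\rho,\qquad r=\tfrac12(p_\gamma+q_\gamma). \tag{7}$$

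**Lemma 5.3 (Masking).** *Suppose $(\int u\,d(p-q))^2\le A_1\int u^2d\rho+A_2\|u\|^2$ for all $u\in\mathcal H$. With $E=A_1/\gamma+t'A_2$,*
$$D_{t'}(p_\gamma,q_\gamma)\le E,\qquad \max\{D_{t'}(p,r),D_{t'}(r,q)\}\le E+4\gamma .$$

**Lemma 5.4 (Parallel Sheets).** *Under Assumption 4.4 with $s\ge3/2$, let $0<a\le e^{-2}$ and $2a\le b\le1$. There are probability measures $p,q,\rho$ with the following properties.*

1. *Some $u\in\mathcal H$ equals $1$ on the support of $p$ and $-1$ on that of $q$. It satisfies $\|u\|^2\lesssim a^{-2}$ if $s>3/2$, and $\|u\|^2\lesssim a^{-2}/\log(1/a)$ if $s=3/2$.*
2. *The hypothesis of Lemma 5.3 holds with $A_1\lesssim a^2/b^2$. One can take $A_2\lesssim a^2b^{2s-3}$ if $s>3/2$, and $A_2\lesssim a^2\log(b/a)$ if $s=3/2$.*

## 6 Test Statistic Time and Sampling Analysis

The two corollaries below are proved in Appendix C.

### 6.1 Detection Time Analysis

Following [15], define the detection time $t^-(\epsilon;p,q)=\inf\{t:\overline T_t(p,q)\ge\epsilon\}$.

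**Corollary 6.1 (Transfer of Detection).** *Let Assumption 4.4 hold.*

1. *There is $c>0$ such that, if $t\ge3$ and $t^-(\epsilon;p,q)\le t$, then every $r$ satisfies*
$$\min\{t^-(c\epsilon;p,r),\,t^-(c\epsilon;r,q)\}\le\Phi(t).$$
2. *Let $s\ge3/2$ and $0<\epsilon<1$, and fix any sufficiently small $\gamma>0$. There is $c'>0$ such that, for all large $t$, some $p,q,\rho$ satisfy $t^-(2-\epsilon;p,q)\le t$ and*
$$\min\{t^-(\epsilon;p,r),\ t^-(\epsilon;r,q),\ t^-(\epsilon;p_\gamma,q_\gamma)\}\ge c'\Phi(t),$$
*with the notation of (7).*

For the ReLU kernel with $d\ge3$, mixing the same arbitrarily small fraction of a third distribution into both populations can therefore delay detection from time $t$ to order $t^{d/2}$.

### 6.2 Sampling Analysis

Let $\widehat p,\widehat q$ be empirical measures of $n_p,n_q$ independent samples. Then $\overline T_t(\widehat p,\widehat q)$ is the frozen-kernel statistic evaluated on its own training data. Put $\mathcal N_p(t)=\operatorname{tr}\big(\Sigma_p(\Sigma_p+t^{-1})^{-1}\big)$.

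**Corollary 6.2 (Sample and Population Statistics).**

1. *For a Markovian kernel and all $t,n_p,n_q$,*
$$\Big(\mathbb E\big|D_t(\widehat p,\widehat q)^{1/2}-D_t(p,q)^{1/2}\big|^2\Big)^{1/2}\le\sqrt{\frac{\mathcal N_p(t)}{n_p}}+\sqrt{\frac{\mathcal N_q(t)}{n_q}}.$$
*For the Brownian kernel, $\mathcal N_p(t)\le1+\sqrt t$. With $n_p=n_q=n$, the error then vanishes uniformly in $p,q$ whenever $t=o(n^2)$.*
2. *Under Assumption 4.4 with $s>3/2$, let $n_p=n_q=n$ and $t_n/n\to\infty$. There are pairs $p_n,q_n$ with $\overline T_{t_n}(p_n,q_n)\to0$ and $\overline T_{t_n}(\widehat p_n,\widehat q_n)\to2$ in probability.*

The first bound needs no sample splitting and no relation between $t$ and the sample sizes. In the second part, the samples miss a rare contamination that determines the population statistic.

## A Proofs for Markovian Kernels

We first record a standard consequence of the Beurling–Deny argument.

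**Lemma A.1.** *Let $K_0$ be Markovian, and let $u\in\mathcal H$ take values in $[-1,1]$. If $(\psi_1,\psi_2):[-1,1]\to\mathbb R^2$ is $1$-Lipschitz and vanishes at zero, then $\psi_i\circ u\in\mathcal H$ and $\|\psi_1\circ u\|^2+\|\psi_2\circ u\|^2\le\|u\|^2$.*

*Proof.* For finite $S\subset X$, $\eta>0$ and any function $v$, put
$$Q_{S,\eta}(v)=\min_{w\in\mathcal H}\Big\{\|w\|^2+\eta^{-1}\sum_{x\in S}(w(x)-v(x))^2\Big\}.$$
This quadratic form in $v|_S$ increases as $S$ grows and $\eta$ decreases. By weak compactness of balls in $\mathcal H$, its limit is $\|v\|^2$ for $v\in\mathcal H$ and $+\infty$ otherwise.

Replacing $w$ by $\psi\circ w$ shows that the maps $\psi$ of Definition 4.1 do not increase $Q_{S,\eta}$. Taking the absolute value of $\mathbf 1_x-\mathbf 1_{x'}$ shows that its matrix has nonpositive off-diagonal entries. Clipping $1+h\mathbf 1_x$ at $1$ and letting $h\downarrow0$ shows that its row sums are nonnegative. Hence
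$$Q_{S,\eta}(v)=\sum_{x,x'\in S}c_{xx'}(v(x)-v(x'))^2+\sum_{x\in S}c_xv(x)^2$$
with nonnegative coefficients. The desired inequality holds for each term of this form. Passing to the limit proves the lemma. ∎

**Proof of Theorem 4.2.** Fix $\alpha,\beta>0$ with $\alpha+\beta=1$. We show that
$$D_t(p,q)\le D_t(p,r)/\alpha+D_t(r,q)/\beta. \tag{8}$$
Taking the infimum over $\alpha$ then gives the triangle inequality. The other assertions follow from (2), (6) and $\sqrt{1.2985}<1.14$.

Let $u$ maximize
$$J_{p,q}(u)=2-\int(1-u)^2dp-\int(1+u)^2dq-\|u\|^2/t.$$
Clipping $u$ to $[-1,1]$ cannot decrease this expression, so we may assume $|u|\le1$. We split $u$ into a witness for $(p,r)$ and a witness for $(r,q)$. For $|y|\le1$, define
$$U=\sqrt{\beta+\alpha(1-y)^2},\quad V=\sqrt{\alpha+\beta(1+y)^2},\quad g(y)=\frac{1-U}\alpha,\quad h(y)=\frac{V-1}\beta .$$
Then $g(0)=h(0)=0$, and
$$2g-\alpha g^2=2y-y^2,\qquad 2h+\beta h^2=2y+y^2. \tag{9}$$

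*The norm terms.* Put $A=\frac\alpha\beta(1-y)^2$ and $B=\frac\beta\alpha(1+y)^2$. Since $AB=(1-y^2)^2\le1$,
$$\alpha(g')^2+\beta(h')^2=\frac A{1+A}+\frac B{1+B}\le1.$$
Lemma A.1, applied to $(\sqrt\alpha\,g,\sqrt\beta\,h)$, gives
$$\alpha\|g\circ u\|^2+\beta\|h\circ u\|^2\le\|u\|^2. \tag{10}$$

*The term involving $r$.* Put $c=\alpha\beta y^2$. Then
$$U^2=(1-\alpha y)^2+c,\qquad V^2=(1+\beta y)^2+c,\qquad \beta U^2+\alpha V^2=1+2c.$$
The segment from $1-\alpha y$ to $1+\beta y$ has length $|y|$. On it, the convex function $z\mapsto\sqrt{z^2+c}$ is at most $\max(U,V)\le2$. Its squared derivative, $1-c/(z^2+c)$, is therefore at most $1-c/4$. Thus $(V-U)^2\le y^2(1-c/4)$, and
$$(\beta U+\alpha V)^2=1+2c-\alpha\beta(V-U)^2\ge(1+c/2)^2.$$
It follows that $h-g=(\beta U+\alpha V-1)/(\alpha\beta)\ge y^2/2$. With (9), this gives
$$(2h-\beta h^2)-(2g+\alpha g^2)=4(h-g)-2y^2\ge0. \tag{11}$$

Now expand $\alpha^{-1}J_{p,r}(\alpha\,g\circ u)+\beta^{-1}J_{r,q}(\beta\,h\circ u)$. By (9), its integrals against $p$ and $q$ equal those in $J_{p,q}(u)$. By (11), its integral against $r$ is nonnegative. By (10), its norm penalty is at most $\|u\|^2/t$. The sum is therefore at least $J_{p,q}(u)$, which proves (8). ∎

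**Proof of Proposition 4.3.** Formula (1) makes sense for finite positive measures and satisfies $\overline T_t(cp,cq)=c\,\overline T_{ct}(p,q)$. Mass at $0$ has no effect for the Brownian kernel. It therefore suffices to find violations at arbitrarily small times using measures of bounded mass. Scaling them down and adding mass at $0$ gives probability measures that violate the inequality at any prescribed time.

Let $\lambda$ be Lebesgue measure on $[0,1]$ and $W=m_\lambda$, so that $W'=1-x$ and $\|W\|^2=1/3$. Let $v(x)=\operatorname{dist}(x,\frac15\mathbb Z)$. Then $|v'|=1$ almost everywhere, $|v|\le1/10$, and $v=m_\nu$ for a finitely supported signed measure $\nu$. For $w\in\mathcal H$,
$$\langle\Sigma_\nu v,w\rangle=\langle v,vw\rangle=\int w+\int vv'w'.$$
Hence $\Sigma_\nu v=W+v^2/2$ and $\|\Sigma_\nu v\|\le3^{-1/2}+1/10$.

For $t<2$, put $\sigma=|\nu|+\lambda$ and
$$p=\sigma+\nu,\qquad q=\sigma-\nu,\qquad r=\sigma-\tfrac t2\lambda.$$
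The pair $(p,q)$ has $m=2v$ and $\Sigma=2\Sigma_\sigma$. The pairs $(p,r)$ and $(r,q)$ have $m=v\pm\frac t2W$ and $\Sigma=2\Sigma_\sigma\pm\Sigma_\nu-\frac t2\Sigma_\lambda$. Substitute these into
$$\overline T_t=t\|m\|^2-\tfrac{t^2}2\langle m,\Sigma m\rangle+\tfrac{t^3}6\|\Sigma m\|^2+O(t^4).$$
We obtain
$$\tfrac12\overline T_t(p,r)+\tfrac12\overline T_t(r,q)-\tfrac14\overline T_t(p,q)=\kappa t^3+O(t^4),$$
where
$$\kappa=\tfrac14\|W\|^2-\tfrac12\langle W,\Sigma_\nu v\rangle+\tfrac14\int v^2+\tfrac16\|\Sigma_\nu v\|^2=\tfrac16\|\Sigma_\nu v\|^2-\tfrac1{12}<0.$$
For small $t$, therefore, $2\overline T_t(p,r)+2\overline T_t(r,q)<\overline T_t(p,q)$. This violates the triangle inequality for the square roots. ∎

## B Proofs for Sobolev and Finite-Width Kernels

On $\mathbb R$, write $[u]_s^2=\int|\xi|^{2s}|\widehat u(\xi)|^2d\xi$. We use Sobolev embedding and the standard product estimate $\|v^2\|_{H^s}\lesssim\|v\|_\infty\|v\|_{H^s}$ for $s>0$ [2, Chapter 2].

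**Proof of Lemma 5.1.** We may assume $v\ne0$. Put $d_i=D_{t'}(p_{i-1},p_i)^{1/2}$ and $W_i=(\int v^2dp_i+\|v\|^2/t')^{1/2}$. Applying (3) to $v$ and to $v^2$ gives
$$\Big|\int v\,d(p_{i-1}-p_i)\Big|\le d_i(W_{i-1}+W_i),\qquad |W_{i-1}^2-W_i^2|\le Bd_i(W_{i-1}+W_i).$$
The second inequality yields $|W_i-W_{i-1}|\le Bd_i$, so $W_i\le W_0+B\ell$ for all $i$. Now sum the first inequality. ∎

**Proof of Lemma 5.2.** Fix a smooth nonincreasing $\zeta$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. For $M\ge e$, define
$$\psi_M(y)=\int_0^y\zeta\Big(\frac{\log(|z|/2)}{\log M}\Big)dz .$$
Then $\psi_M(y)=y$ on $[-2,2]$, $0\le\psi_M'\le1$, and
$$\|\psi_M\|_\infty\le2M,\qquad\|\psi_M''\|_\infty\lesssim1,\qquad[\psi_M']_{1/2}^2\lesssim1/\log M. \tag{12}$$
The last bound follows from the trace inequality. Indeed, $\psi_M'$ is the restriction to a line of a radial function on $\mathbb R^2$ whose Dirichlet integral is $2\pi\|\zeta'\|_2^2/\log M$.

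Sobolev embedding gives $\|u\|_\infty\lesssim\sqrt t$. If $s=3/2$, take $\psi=\psi_M$ and use (12) with part 2 of Lemma D.2. Otherwise, take $\psi(y)=M\psi_e(y/M)$ and apply part 1 of that lemma to $\psi_e$ and $u/M$. ∎

**Proof of Lemma 5.3.** For any of the three pairs, let $Q(u)$ be the last factor in (3) at time $t'$. Each pooled measure dominates $\gamma\rho$, so $(\int u\,d(p-q))^2\le E\,Q(u)$. Since $p_\gamma-q_\gamma=(1-\gamma)(p-q)$, the first bound follows.

For the pair $(p,r)$, write $p-r=\frac{1-\gamma}2(p-q)+\gamma(p-\rho)$ and note that
$$\gamma^2\Big(\int u\,d(p-\rho)\Big)^2\le2\gamma^2\int u^2d(p+\rho)\le2\gamma\,Q(u).$$
Thus $(\int u\,d(p-r))^2\le(E/2+4\gamma)Q(u)$. The pair $(r,q)$ is symmetric. ∎

**Proof of Lemma 5.4.** Work in a chart $(x_1,x')\in(-3,3)^d$. Let $\chi$ be a smooth product cutoff, compactly supported in the chart and equal to $1$ on $[-2,2]^d$. Let $\pi$ be uniform on $[-1,1]^{d-1}$, with this factor omitted if $d=1$. Set
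$$p=\delta_a\otimes\pi,\qquad q=\delta_{-a}\otimes\pi,\qquad\rho=\operatorname{Unif}[-b,b]\otimes\pi.$$

For part 1 with $s>3/2$, take $u=\chi x_1/a$. For $s=3/2$, take $u=\chi\,\psi_M(x_1/a)$ with $M=a^{-1/2}$. By (12),
$$\|u\|^2\lesssim\|\psi_M\|_\infty^2+a^{-2}[\psi_M']_{1/2}^2\lesssim a^{-2}/\log(1/a).$$

For part 2, given $u\in\mathcal H$, put $v(x_1)=\int(\chi u)(x_1,x')\,d\pi(x')$. Then $\int u\,d(p-q)=v(a)-v(-a)$. Jensen's inequality gives
$$[v]_s\lesssim\|u\|,\qquad \frac1{2b}\int_{-b}^bv^2\le\int u^2d\rho.$$
On the interval $(-1,1)$, the $H^s$ norm is controlled by the $L^2$ norm on that interval and $[\,\cdot\,]_s$. Rescaling and Sobolev embedding therefore yield
$$\sup_{[-b,b]}|v|^2\lesssim\int u^2d\rho+b^{2s-1}\|u\|^2. \tag{13}$$
If $s>3/2$, the same bound holds for $b^2\sup_{[-b,b]}|v'|^2$, and the mean value theorem finishes the proof. If $s=3/2$, Lemma D.1 gives
$$\Big|\frac{v(a)-v(-a)}{2a}-\frac{v(b)-v(-a)}{a+b}\Big|^2\lesssim\log(b/a)\,\|u\|^2.$$
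Bounding the second quotient by (13) proves the claim. ∎

**Proof of Theorem 4.5.** By (6), we may work with $D$ in place of $\overline T$.

*Upper bound.* Fix a chain from $p$ to $q$, with length $\ell$ as in Lemma 5.1. Let $\delta^2=D_t(p,q)$, and let $u$ be the maximizer in (2). By (4), $\|u\|^2\le t\delta^2\le2t$. Take $v=\psi\circ u$ from Lemma 5.2. Since $|\psi(y)|\le|y|$ and $|y-\psi(y)|\le y^2/2$, (4) gives
$$\int v\,d(p-q)\ge\frac{\delta^2}2,\qquad\int v^2dp+\frac{\|v\|^2}{t'}\lesssim\Big(1+\frac{\Lambda t}{t'}\Big)\delta^2.$$
By the product estimate, Lemma 5.1 applies with $B\lesssim M$. Therefore $\delta^2\lesssim\ell\delta\sqrt{1+\Lambda t/t'}+M\ell^2$, which implies
$$\Delta(t,t')^2\lesssim M+\Lambda t/t'.$$
We choose $M$ in each case.

- If $s<3/2$, take $M=e$.
- If $s=3/2$, the bound is $O(M+Y/\log M)$. Take $M=e+\sqrt Y$.
- If $s>3/2$, the bound is $O(M+YM^{3-2s})$. Take $M=e+Y^{1/(2s-2)}$.

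*Lower bound.* Fix distinct $p,q$ and let $r=q$. Since $\overline T_t(p,q)\ge\overline T_3(p,q)>0$ and $\overline T_{t'}\le2$, we have $\Delta_2\gtrsim1$. It remains to consider $s\ge3/2$ and $Y$ larger than a fixed constant. Because $t'\ge t$, this also makes $t$ large.

Use Lemma 5.4 and (7) with $b=Ma$ and $\gamma=1/M$, where
$$(a,M)=\begin{cases}\big(A(t\log t)^{-1/2},\ Y/\log Y\big),&s=3/2,\\[2pt] \big(At^{-1/2},\ Y^{1/(2s-2)}\big),&s>3/2.\end{cases} \tag{14}$$
For a sufficiently large constant $A$, part 1 of that lemma and (5) give $D_t(p,q)\ge1$. We have $M\le\log t$ in the first case and $M\le t^{(2s-3)/(4s-4)}$ in the second. Hence $2a\le b\le1$ once $Y$ is large.

By Lemma 5.3, both $D_{t'}(p,r)$ and $D_{t'}(r,q)$ are at most a constant times
$$\frac1M+\frac{\log M}Y\quad(s=3/2),\qquad\frac1M+\frac{M^{2s-3}}Y\quad(s>3/2).$$
Each expression is $O(1/M)$. Thus $\Delta_2(t,t')^2\gtrsim M$, as required. ∎

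**Proof of Proposition 4.6.** By (1) and (2), $\overline T_t\le t\|m_{p-q}\|^2$ and $\overline T_{t'}\gtrsim\|m_{p-q}\|^2$. The triangle inequality in $\mathcal H$ gives the upper bound.

For the lower bound, we may assume that $t$ is large. Put $a=\|u_0\|t^{-1/2}$. Near the given zero there are points $x_\pm$, at distance $O(a)$ from each other, with $u_0(x_\pm)=\pm a$. Let $p=\delta_{x_+}$ and $q=\delta_{x_-}$. Then $D_t(p,q)\ge1$ by (5).

Let $\rho$ be normalized volume. All norms on $\mathcal H$ are equivalent, so $|u(x_+)-u(x_-)|^2\lesssim a^2\int u^2d\rho$ for every $u\in\mathcal H$. Lemma 5.3 with $A_2=0$ and $\gamma=a$ gives $D_{t'}(p,r),D_{t'}(r,q)\lesssim t^{-1/2}$. ∎

## C Proofs for Time and Sampling Analysis

**Proof of Corollary 6.1.** Part 1 is Theorem 4.5 with $t'=\Phi(t)$.

For part 2, use Lemma 5.4 with $a$ as in (14). Choose $A$ so large that $D_t(p,q)\ge2-\epsilon$ for all large $t$. Let $b=Ma$ with a constant $M\ge2$. By Lemma 5.3 and (6), each of the three statistics at time $t'$ is at most
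$$C\gamma+\frac{C}{\gamma M^2}+C_{A,M}\frac{t'}{\Phi(t)}.$$
The first term is below $\epsilon/3$ for sufficiently small $\gamma$. Choose $M$, and then $c'$, so that the other two terms are below $\epsilon/3$ at $t'=c'\Phi(t)$. ∎

**Proof of Corollary 6.2.** For part 1, Theorem 4.2 bounds the error by $D_t(p,\widehat p)^{1/2}+D_t(q,\widehat q)^{1/2}$. We have $\Sigma_{p+\widehat p}\succeq\Sigma_p$ and $\mathbb E[m_{p-\widehat p}\otimes m_{p-\widehat p}]\preceq\Sigma_p/n_p$. Hence (2) gives $\mathbb ED_t(p,\widehat p)\le\mathcal N_p(t)/n_p$. Minkowski's inequality proves the bound.

For the Brownian kernel, let $\Pi$ project onto the span of $K_0(j/k,\cdot)$, $1\le j\le k$. The quantity $\|(I-\Pi)K_0(x,\cdot)\|^2$ is the variance of a Brownian bridge of length $1/k$ at one point, so it is at most $1/(4k)$. Splitting the trace gives
$$\mathcal N_p(t)\le k+t\operatorname{tr}((I-\Pi)\Sigma_p)\le k+t/(4k).$$
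Take $k=\lceil\sqrt t/2\rceil$.

For part 2, write $t=t_n$ and put $\gamma=(nt)^{-1/2}$ and $b=(t\gamma)^{-1/(2s-1)}$. Then $n\gamma\to0$, $b\to0$ and $tb^2\to\infty$. Choose $a$ with $ta^2\to\infty$ so slowly that $a/b\to0$ and $ta^2b^{2s-3}\to0$. Take the measures of Lemma 5.4 and set $(p_n,q_n)=(p_\gamma,q_\gamma)$.

Since $1/(\gamma b^2)=tb^{2s-3}$, Lemma 5.3 gives $\overline T_t(p_n,q_n)\lesssim ta^2b^{2s-3}\to0$. With probability at least $1-2n\gamma$, no sample point is drawn from $\rho$. On that event, (5) gives $\overline T_t(\widehat p_n,\widehat q_n)\ge2-C/(ta^2)\to2$. ∎

## D Helper Lemmas

For $1<s<2$, a function $u$ on $\mathbb R$ and an interval $J$, write
$$\mathcal E(J)=\iint_{J\times J}\frac{|u'(x)-u'(y)|^2}{|x-y|^{2s-1}}\,dx\,dy,\qquad\kappa(z,h)=\frac{u(z+h)-u(z)}h .$$
By Plancherel's theorem, $\mathcal E(\mathbb R)$ is a constant multiple of $[u]_s^2$.

**Lemma D.1 (Chord Bound).** *For $1<s<2$, $u\in H^s(\mathbb R)$ and $0<h_0\le h_1$,*
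$$|\kappa(z,h_1)-\kappa(z,h_0)|^2\le\mathcal E([z,z+h_1])\int_{h_0}^{h_1}h^{2s-4}dh.$$

*Proof.* For smooth $u$,
$$\partial_h\kappa(z,h)=h^{-2}\int_0^h\big(u'(z+h)-u'(z+y)\big)dy.$$
Integrate in $h$ and apply Cauchy–Schwarz, using $\int_0^hh^{-4}(h-y)^{2s-1}dy\le h^{2s-4}$. The general case follows by density. ∎

**Lemma D.2 (Composition Bound).** *Let Assumption 4.4 hold. Let $\psi$ be smooth, with $\psi(0)=0$ and $\psi'$ compactly supported. Suppose $u\in\mathcal H$ and $\|u\|_\infty\le R$, where $R\ge1$. Put $\omega(R)=\int_1^{8R}h^{2s-4}dh$.*

1. *We have $\|\psi\circ u\|^2\le C_\psi\,\omega(R)\|u\|^2$.*
2. *If $1<s<2$, then, with a constant independent of $\psi$,*
$$\|\psi\circ u\|^2\lesssim\big(\|\psi'\|_\infty^2+\|\psi''\|_\infty^2+\omega(R)[\psi']_{s-1}^2\big)\|u\|^2.$$

*Proof.* **Reduction to one dimension.** If $\chi,\widetilde\chi$ are chart cutoffs with $0\le\widetilde\chi\le1$ and $\widetilde\chi=1$ on the support of $\chi$, then $\chi\,\psi(u)=\chi\,\psi(\widetilde\chi u)$. A partition of unity therefore reduces the claim to $\mathbb R^d$.

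There the squared $H^s$ norm is equivalent to the squared $L^2$ norm plus the integrals of $[\,\cdot\,]_s^2$ over lines parallel to the axes. The $L^2$ term is controlled by $|\psi(u)|\le\|\psi'\|_\infty|u|$. Cutoff and mollification preserve the bound $R$, and the norm is lower semicontinuous. It thus suffices to bound $[\psi\circ u]_s^2$ in terms of $[u]_s^2$ for $u\in C_c^\infty(\mathbb R)$. For $s\le1$, this follows from the Lipschitz property of $\psi$.

For noninteger $s>1$, put $k=\lfloor s\rfloor$. Let $P_z(h)$ be the Taylor polynomial of $u$ at $z$ of degree $k$, and write $\mathcal Ru(z,h)=u(z+h)-P_z(h)$. Plancherel's theorem gives
$$\iint|\mathcal Ru(z,h)|^2|h|^{-1-2s}dz\,dh=c_s[u]_s^2.$$
The functions $\psi(u(z+\cdot))$ and $\psi\circ P_z$ have the same Taylor polynomial of degree $k$ at zero. Consequently,
$$[\psi\circ u]_s^2\lesssim\|\psi'\|_\infty^2[u]_s^2+\int I(z)\,dz,\qquad I(z)=\int\frac{|\mathcal R(\psi\circ P_z)(0,h)|^2}{|h|^{1+2s}}dh. \tag{15}$$

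**The case $1<s<2$.** Here $P_z$ is affine, so
$$I(z)=w(u(z))|u'(z)|^{2s},\qquad w(y)=\int|\mathcal R\psi(y,h)|^2|h|^{-1-2s}dh.$$
Taylor's theorem gives $\|w\|_\infty\lesssim\|\psi'\|_\infty^2+\|\psi''\|_\infty^2$, and Plancherel's theorem gives $\int w\lesssim[\psi']_{s-1}^2$.

Consider a point $z$ with $\lambda=|u'(z)|>0$. Call it *regular* if $|\kappa(z,h)|>\lambda/2$ for all $0<h\le1/\lambda$.

If $z$ is not regular, some $h\le1/\lambda$ has $|\kappa(z,h)-u'(z)|\ge\lambda/2$. By Cauchy–Schwarz,
$$\int_0^h|u'(z+y)-u'(z)|^2y^{1-2s}dy\ge\tfrac14\lambda^2h^{2-2s}\ge\tfrac14\lambda^{2s}.$$
These points contribute at most $4\|w\|_\infty\mathcal E(\mathbb R)$ to $\int I$.

If $z$ is regular, let $h_z$ be the smaller of $8R/\lambda$ and the first $h>0$ with $u(z+h)=u(z)$. Then $h_z\ge1/\lambda$ and $|\kappa(z,h_z)|\le\lambda/4$. Lemma D.1 with $h_0=1/\lambda$ and $h_1=h_z$ gives
$$\lambda^{2s-1}\le16\,\omega(R)\,\mathcal E([z,z+h_z]).$$
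For regular points on one level set of $u$, these intervals have disjoint interiors. By the area formula, the regular points contribute
$$\int w(y)\sum_{\substack{z\text{ regular}\\u(z)=y}}|u'(z)|^{2s-1}\,dy\le16\,\omega(R)\,\mathcal E(\mathbb R)\int w.$$
This proves both parts for $1<s<2$.

**The case $s\ge2$.** Constants may now depend on $\psi$. Choose $A\ge1$ with $\operatorname{supp}\psi'\subset[-A,A]$, and put
$$N=N(z)=\max_{1\le j\le\lfloor s\rfloor}\Big(\frac{|u^{(j)}(z)|}{1+|u(z)|}\Big)^{1/j}.$$
Suppose first that $s$ is not an integer. If $|u(z)|\le2A$, the chain rule bounds the remainder in (15) by $C(N|h|)^{k+1}$ for $N|h|\le1$. Since $\psi$ is bounded, the remainder is at most $C(N|h|)^k$ for $N|h|\ge1$. If $|u(z)|>2A$, the remainder equals $\psi(P_z(h))-\psi(u(z))$. This is bounded, and it vanishes when $N|h|$ is below a small constant. In both cases $I(z)\lesssim N(z)^{2s}$.

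If $s$ is an integer, the chain rule directly gives $|(\psi\circ u)^{(s)}|^2\lesssim N^{2s}$. For every $s\ge2$, therefore,
$$[\psi\circ u]_s^2\lesssim[u]_s^2+\int\frac{|u'|^{2s}}{(1+|u|)^{2s}}+\sum_{2\le j\le s}\int|u^{(j)}|^{2s/j}. \tag{16}$$

We use the Gagliardo–Nirenberg inequality
$$\int|u^{(j)}|^{2s/j}\lesssim R^{2s/j-2}[u]_s^2\qquad(j\in\mathbb N,\ 1\le j\le s). \tag{17}$$
It is immediate for $j=s$. For $j<s$, let $G$ be the Hardy–Littlewood maximal function of $|D|^su$. The Littlewood–Paley piece of $u^{(j)}$ at frequency $2^i$ is bounded pointwise by $C\min(2^{ij}R,2^{i(j-s)}G)$. Summing over $i$ gives $|u^{(j)}|\lesssim R^{1-j/s}G^{j/s}$, and the maximal theorem yields (17).

For $j\ge2$, the power of $R$ in (17) is at most $2s-3$. For the remaining term of (16), use the bounded function $\Theta(y)=\int_0^y(1+|z|)^{-2s}dz$. Integration by parts, Hölder's inequality and (17) give
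$$\begin{aligned}\int\Theta'(u)|u'|^{2s}&=-(2s-1)\int\Theta(u)|u'|^{2s-2}u''\\&\lesssim\Big(\int|u'|^{2s}\Big)^{1-1/s}\Big(\int|u''|^s\Big)^{1/s}\lesssim R^{2s-3}[u]_s^2.\end{aligned}$$
Since $\omega(R)\asymp R^{2s-3}$ for $s\ge2$, the proof is complete. ∎
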